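\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\title{\Large\bf Self-sustained activity in the NNLIF model:\\
Instability and synchronization in delayed networks\\
with subthreshold drive and little or no external noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Network of Noisy Leaky Integrate and Fire (NNLIF) model for an excitatory and an inhibitory population, with refractory periods, four positive transmission delays, and diffusion coefficients that grow linearly with the delayed firing rates. The external drive is subthreshold and the connectivity is arbitrary. Without external noise, we prove that every steady state with nonzero activity is unstable, for every choice of the delays. The same holds under weak external noise for the steady states whose activity exceeds a fixed level. If there is no external noise and the delays are commensurable, we obtain a global alternative for an open and dense set of initial data in $L^1$: either the network falls silent, or part of its activity concentrates, as $t\to\infty$, into Dirac masses at fixed phases. Finally, we show that such a blow-up in infinite time does occur for an open set of data, when the recurrent noise is strong, the external noise is weak, and the delays are nearly equal, with the excitatory-to-excitatory one the shortest. Absolute refractory periods must here be shorter than the delays, and then almost all the excitatory neurons end up firing at the same instant.
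\end{abstract}

{\footnotesize
\noindent\emph{2020 Mathematics Subject Classification.} 35Q84, 35Q92, 35B35, 35B44, 60J70, 92B20.

\noindent\emph{Key words and phrases.} Integrate and fire networks; self-sustained activity; activity-dependent noise; transmission delay; refractory states; instability; synchronization.}

\section{Introduction}

Can a network of spiking neurons maintain an asynchronous activity by itself? The question goes back to Griffith \cite{Gr}, and long-lived irregular activity without external input has been reported in simulations of networks with strong synapses \cite{Ge,Kr}. Its natural mean-field setting is the NNLIF model of Brunel and Hakim \cite{BH,Br}. There the delayed firing rates determine both the mean and the variance of the current received by a neuron. The network thus produces its own noise, and it can have active steady states even when the external input alone would never make a neuron fire. We ask whether these states can be stable, and what the solutions do otherwise.

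C\'aceres and Schneider \cite{CS}, building on \cite{CCP,CP}, considered the complete model, with two populations, refractory states and four delays. For constant diffusion they studied the number of steady states, and they proved convergence to equilibrium for small connectivity and no delay. They left open the stability of the steady states when the connectivity is not small, and the question of what selects between steady and synchronous behavior.

Most later work concerns one population with constant diffusion; see the survey \cite{CR}. A positive delay gives global existence \cite{CRSS}. Linear stability is characterized in \cite{CCR}, where instability is proved under conditions on the slope of the stationary transfer function. Inhibitory oscillations are studied through an approximate model in \cite{IRSS} and in the limit of large delay in \cite{RS}. Global convergence for instantaneous inhibition of any strength was obtained recently \cite{Rel,Con}, and a spectral theory with absolute refractoriness is developed in \cite{FVM}. For activity-dependent diffusion and instantaneous synapses, blow-up in finite time is proved in \cite{CPSS}, and solutions are continued through blow-ups by a change of time in \cite{DZ,ST}. To our knowledge, no previous result describes the generic long time behavior of the delayed excitatory-inhibitory system for arbitrary connectivity.

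In this work all the delays are positive, the diffusion depends on the activity, and the external drive is subthreshold. We show that, without external noise, the model has no stable active steady state at all (Theorem \ref{th:steady}). This needs no condition on the connectivity, the refractory periods or the values of the delays, and it persists under weak external noise. It rests on two facts. At high frequency the connectivity cancels from the first correction to the loop gain, leaving a term with the sign of the distance from the drive to the threshold. Moreover, two populations form only three feedback loops, and Dirichlet's approximation theorem brings three loops close enough to resonance for that term to prevail.

We then describe the dynamics far from equilibrium, without external noise and for commensurable delays. This covers four equal delays, as in \cite{Br}, and one population with any delay. A pause in the activity, however short, recurs forever. Either it spreads over the whole period, or it is stopped by a \emph{volley}: a fixed amount of spikes fired within a time that tends to zero. Hence an open and dense set of data leads to extinction or to blow-up in infinite time (Theorem \ref{th:long}). For strong recurrent noise and suitable nearly equal delays we prove that the second outcome occurs, with a macroscopic volley, also when the delays are incommensurable and a weak external noise is present (Theorem \ref{th:blow}). Delays exclude blow-up in finite time, but in these networks they only postpone it.

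The linear response formulas \eqref{chi} and their behavior at high frequency are known in the physics literature \cite{BH,Br,LS}; we derive them with the error bounds that we need. The stochastic formulation follows \cite{DIRT}, and the accumulated activity is used as a clock in \cite{DZ,ST}.

The model is presented below. Section \ref{sec:steady} deals with the steady states and the generic long time behavior, Section \ref{sec:blow} with macroscopic volleys, and Section \ref{sec:concl} with the questions that remain open.

\subsection{The model}

For $\alpha=E,I$, let $\rho_\alpha(v,t)$ be the density of neurons with potential $v<V_F$, $R_\alpha(t)$ the refractory fraction and $N_\alpha(t)$ the firing rate. With a reset potential $V_R<V_F$, the system is
\begin{equation}\label{model}
\left\{
\begin{aligned}
&\partial_t\rho_\alpha+\partial_v\big[(\mu_\alpha-v+B_\alpha(t))\rho_\alpha\big]-a_\alpha(t)\,\partial_v^2\rho_\alpha=M_\alpha(t)\,\delta(v-V_R),\\
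&R_\alpha'=N_\alpha-M_\alpha,\qquad N_\alpha(t)=-a_\alpha(t)\,\partial_v\rho_\alpha(V_F,t),\qquad \rho_\alpha(V_F,t)=0,\\
&B_\alpha(t)=\sum_i b_i^\alpha N_i(t-D_i^\alpha),\qquad a_\alpha(t)=d_\alpha+\sum_i d_i^\alpha N_i(t-D_i^\alpha).
\end{aligned}\right.
\end{equation}
We treat both refractory laws of \cite{CS}: the \emph{absolute} law $M_\alpha(t)=N_\alpha(t-\tau_\alpha)$ and the \emph{exponential} law $M_\alpha=R_\alpha/\tau_\alpha$. The constants $\mu_\alpha$ and $d_\alpha\ge0$ are the external drive and the external noise. The case $d_\alpha=0$ is the limiting case of the assumption $d_\alpha>0$ made in \cite{CS}. The connectivity parameters $b_i^\alpha$ are arbitrary real numbers, negative for inhibition. Throughout the paper we assume
\begin{equation}\label{H}
D_i^\alpha>0,\qquad d_i^\alpha>0,\qquad \tau_\alpha>0,\qquad \mu_\alpha<V_F\qquad\text{for all }i,\alpha .
\end{equation}
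All the results also hold for a single population, which we label $E$ whatever the sign of $b_E^E$.

We write $\underline D$ and $\overline D$ for the smallest and the largest delay, and $N[s,t]=\int_s^tN$. An initial datum consists of $\rho_\alpha^0\in L^1_+(-\infty,V_F)$, $R_\alpha^0\ge0$ and a history $N_\alpha^0\in L^1_+(-\max(\overline D,\tau_\alpha),0)$. We require $\int\rho_\alpha^0+R_\alpha^0=1$ and, for the absolute law, $R^0_\alpha=N_\alpha^0[-\tau_\alpha,0]$. With the $L^1$ distance, these data form a complete metric space $\mathcal X$.

Since $a_\alpha$ may vanish, we define solutions through the \emph{typical neuron} of population $\alpha$. It starts refractory with probability $R^0_\alpha$, and otherwise it is active with distribution $\rho_\alpha^0$. While it is active,
\begin{equation}\label{sde}
dV=(\mu_\alpha-V+B_\alpha(t))\,dt+\sqrt{2a_\alpha(t)}\,dW .
\end{equation}
On reaching $V_F$ it spikes and becomes refractory. It is released at $V_R$ after a time $\tau_\alpha$ (absolute law), or at the next ring of an independent Poisson clock of rate $1/\tau_\alpha$ (exponential law). For the absolute law, the initially refractory neurons are released at rate $N_\alpha^0(t-\tau_\alpha)$.

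\begin{definition}\label{def}
A solution of \eqref{model} is given by nonnegative, locally integrable extensions $N_\alpha$ of the histories such that, for $0\le s<t$, $N_\alpha[s,t]$ is the mean number of spikes of the typical neuron in $[s,t]$. Then $\rho_\alpha(t)$ is the law of its potential on the event that it is active, and $R_\alpha(t)$ is the probability that it is refractory.
\end{definition}

It\^o's formula gives the weak formulation used in \cite{CS}, with $\rho_\alpha(t)$ a measure. When the coefficients are smooth and $a_\alpha>0$, this is the usual representation of the Dirichlet problem by a killed diffusion. We shall often use the following consequence of refractoriness:
\begin{equation}\label{count}
\parbox{0.85\textwidth}{in an interval of length $\ell$, the numbers of spikes and of releases are bounded by a random variable independent of $W$, with mean $1+\ell/\tau_\alpha$.}
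\end{equation}

We drop the index $\alpha$ when no confusion can arise. Suppose that the neuron is active at time $s$, at potential $V_F-y$, and let $\mathcal T$ be its next spike time. Solving \eqref{sde}, we see that $\mathcal T$ is the first zero of
\begin{equation}\label{Y}
Y(t)=y+S(t)-\widetilde W_{\sigma_s(t)},\quad
S(t)=\int_s^te^{r-s}(V_F-\mu-B)\,dr,\quad
\sigma_s(t)=2\int_s^te^{2(r-s)}a\,dr,
\end{equation}
where $\widetilde W$ is a Brownian motion. We call $\sigma_s$ the \emph{clock}. By \eqref{H}, $dS\ge-K\,d\sigma_s$ with $K=\max_{i,\alpha}|b_i^\alpha|/(2d_i^\alpha)$.

\begin{lemma}\label{lem:passage}
Let $s\le t\le t'$, $\sigma=\sigma_s(t)>0$ and $\Delta=\sigma_s(t')-\sigma$. Then, with a universal constant $C$,
\begin{align}
\PP(\mathcal T\le t)&\le \exp\big(-(y-K\sigma)_+^2/(2\sigma)\big),\label{early}\\
\PP(t<\mathcal T\le t')&\le C\sigma^{-1/2}(\sigma^{-1/2}+K)(\Delta+K^2\Delta^2).\label{late}
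\end{align}
Every datum in $\mathcal X$ has a unique solution, and this solution is global in time.
\end{lemma}

\begin{proof}
If $\mathcal T\le t$, then $\max_{u\le\sigma}\widetilde W_u\ge y-K\sigma$, which gives \eqref{early}.

For \eqref{late}, choose $t_1$ with $\sigma_s(t_1)=\sigma/2$. The variable $Y(t_1)$ has a density bounded by $(\pi\sigma)^{-1/2}$, and it is independent of $Z(r)=Y(t_1)-Y(r)$, $r\ge t_1$. On the event considered, $\max_{[t_1,t]}Z<Y(t_1)\le\max_{[t_1,t']}Z$. Since $dS\ge-K\,d\sigma_s$, the difference of these maxima is at most $(F_1-F_2)_+$, where
\[
F_1=\max_{u\le\Delta}(\widetilde W_{\sigma+u}-\widetilde W_\sigma+Ku),\qquad
F_2=\max_{u\le\sigma/2}(\widetilde W_{\sigma-u}-\widetilde W_\sigma-Ku)
\]
are independent. With $h=\sigma/2$ and $\Phi$ the normal distribution function,
\[
\PP(F_2\le x)=\Phi\Big(\frac{Kh+x}{\sqrt h}\Big)-e^{-2Kx}\,\Phi\Big(\frac{Kh-x}{\sqrt h}\Big)\le(h^{-1/2}+2K)\,x .
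\]
Hence $\EE(F_1-F_2)_+\le(h^{-1/2}+2K)\,\EE F_1^2$, and $\EE F_1^2\le C(\Delta+K^2\Delta^2)$.

By \eqref{late}, the distribution function of $\mathcal T$ is locally Lipschitz with respect to $\sigma_s$ where $\sigma_s>0$. It vanishes where $\sigma_s=0$, and it tends to zero with $\sigma_s$ by \eqref{early}. So it is absolutely continuous. Conditioning on the start of each active period and using \eqref{count}, we find that the mean spike measure has a locally integrable density. The coefficients on $[k\underline D,(k+1)\underline D]$ only involve the rates before $k\underline D$, so existence and uniqueness follow by induction on $k$.
\end{proof}

\section{Steady states and long time behavior}\label{sec:steady}

We call a steady state \emph{active} if its rates $N_\alpha^\infty$ are not all zero. In that case $a_\alpha>0$ for every $\alpha$. Set $V_0=\mu+\sum_ib_iN_i^\infty$ and $w(v)=e^{-(v-V_0)^2/(2a)}$. As computed in \cite[Section 2]{CS}, each population satisfies
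\begin{equation}\label{steady}
\rho^\infty(v)=\frac{N^\infty}{a}\,w(v)\int_{\max(v,V_R)}^{V_F}\frac{du}{w(u)},\qquad
\frac1{N^\infty}=\tau+\int_0^\infty e^{-as^2/2-sV_0}\,\frac{e^{sV_F}-e^{sV_R}}{s}\,ds .
\end{equation}
Active states exist for any $b_i^\alpha$ and any $d_\alpha\ge0$, provided that the $d_i^\alpha$ are large. Indeed, the last integral is then smaller than $\tau_\alpha$ for all rates in $\prod_\alpha[1/(2\tau_\alpha),1/\tau_\alpha]$, and Brouwer's theorem applies.

We first set up the linearization at an active state. Let $\mathcal L\rho=(aw(\rho/w)')'$, let $H=L^2((-\infty,V_F),dv/w)$, and let $\zeta$ be a smooth cutoff supported in $(V_R,V_F]$ and equal to $1$ near $V_F$. We use the following spaces, with their natural norms:
\begin{gather*}
\mathcal V=\{\rho\in H:\ w(\rho/w)'\in H,\ \rho(V_F)=0\},\\
X_1=\{\rho\in\mathcal V:\ \zeta\rho''\in L^2\},\qquad X_0=\{g\in H:\ \zeta g'\in L^2\}.
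\end{gather*}
An integration by parts gives $\|(v-V_0)\rho\|_H\le C\|\rho\|_{\mathcal V}$. Hence $\rho\mapsto\rho$ and $\rho\mapsto\rho'$ are bounded from $X_1$ to $X_0$. The trace at $V_F$ is bounded on $X_0$, and $\rho^\infty\in X_1$.

For $g\in X_0$ and $\re\lambda\ge s>0$, the equation $\lambda\rho-\mathcal L\rho=g'$ has a unique solution in $X_1$, and
\begin{equation}\label{res}
\|\rho\|_{X_1}\le C_s\|g\|_{X_0}\qquad\text{uniformly in }\lambda .
\end{equation}
To see this, note that the Lax--Milgram theorem gives $\|\rho\|_{\mathcal V}\le C_s\|g\|_H$. Then $\zeta\rho$ solves a Dirichlet problem for $\lambda-a\partial_v^2$ on $(V_R,V_F)$, with a right-hand side bounded in $L^2$ by $C_s\|g\|_{X_0}$. Multiplying by $-(\zeta\bar\rho)''$ and taking real parts gives \eqref{res}.

A perturbation $e^{\lambda t}(\rho_\alpha,n_\alpha)$ of the densities and the rates leads, for each population, to
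\begin{equation}\label{lin}
\begin{aligned}
\lambda\rho-\mathcal L\rho&=\big(\hat a\,(\rho^\infty)'-\hat B\rho^\infty+\hat r(\lambda)\,n\,\mathbf 1_{v>V_R}+f\big)',\\
n&=-a\rho'(V_F)-\hat a\,(\rho^\infty)'(V_F)-f(V_F).
\end{aligned}
\end{equation}
Here $\hat a=\sum_id_ie^{-\lambda D_i}n_i$ and $\hat B=\sum_ib_ie^{-\lambda D_i}n_i$, while $\hat r(\lambda)$ is $e^{-\lambda\tau}$ or $(1+\lambda\tau)^{-1}$ according to the refractory law. The source $f\in X_0$ will later contain the nonlinear terms. We call $\lambda$ an \emph{unstable eigenvalue} if $\re\lambda>0$ and \eqref{lin} with $f=0$ has a nonzero solution.

To reduce \eqref{lin} to a finite system we use
\[
\varphi(v)=\int_0^\infty s^{\lambda-1}e^{-as^2/2+s(v-V_0)}\,ds,\qquad\text{which solves}\quad a\varphi''+(V_0-v)\varphi'=\lambda\varphi .
\]
The subscripts $F$ and $R$ will denote values at $V_F$ and $V_R$. Multiplying the equation by $w\bar\varphi$ gives
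\begin{equation}\label{energy}
aw\,\varphi'\bar\varphi\,(v)=\int_{-\infty}^vw\,\big(a|\varphi'|^2+\lambda|\varphi|^2\big).
\end{equation}
Thus $|\varphi|$ is strictly increasing, and $\varphi_F-\hat r\varphi_R\ne0$. If $\lambda\rho-\mathcal L\rho=g'$, testing with $\varphi$ yields
\begin{equation}\label{test}
\int_{-\infty}^{V_F} g\varphi'=(g_F+a\rho'_F)\,\varphi_F .
\end{equation}
The derivative $\varphi^{(j)}$ solves the equation of $\varphi$ with $\lambda+j$ in place of $\lambda$. Testing the stationary equation with it gives $(\lambda+j)\int\rho^\infty\varphi^{(j)}=N^\infty(\varphi_F^{(j)}-\varphi_R^{(j)})$.

Given $(n_i)$, the first line of \eqref{lin} determines $\rho$. By the last two identities, the second line is then equivalent to
\begin{equation}\label{reduced}
\frac{n_\alpha}{N_\alpha^\infty}-\sum_i\Lambda_{\alpha i}(\lambda)\frac{n_i}{N_i^\infty}
=-\frac{\int f\varphi'}{N^\infty_\alpha(\varphi_F-\hat r\varphi_R)},\qquad
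\Lambda_{\alpha i}=e^{-\lambda D_i^\alpha}N_i^\infty\big(b_i^\alpha\chi_1^\alpha+d_i^\alpha\chi_2^\alpha\big),
\end{equation}
where
\begin{equation}\label{chi}
\chi_j(\lambda)=\frac{\varphi_F^{(j)}-\varphi_R^{(j)}}{(\lambda+j)(\varphi_F-\hat r\varphi_R)},\qquad j=1,2.
\end{equation}
The unstable eigenvalues are therefore the zeros of the holomorphic function $\det(\mathrm{Id}-\Lambda)$ in $\re\lambda>0$.

\begin{lemma}\label{lem:asym}
As $|\lambda|\to\infty$ with $\re\lambda>0$, we have $\varphi_R/\varphi_F\to0$ and
\[
\chi_1=\frac1{\sqrt{a\lambda}}+O(|\lambda|^{-1}),\qquad
a\chi_2=1+\frac{V_F-V_0}{\sqrt{a\lambda}}+O(|\lambda|^{-1}),
\]
uniformly for $(a,V_0)$ in compact subsets of $(0,\infty)\times\R$.
\end{lemma}

\begin{proof}
Let $k=\sqrt{\lambda/a}$, so that $\re k\ge|k|/\sqrt2$, and let $v_1=V_R-1$. The function $u=\sqrt w\,\varphi$ solves $u''=(k^2+U)u$, with $U$ bounded on $[v_1,V_F]$ and independent of $\lambda$. By \eqref{energy}, the argument of $\varphi'/\varphi$ lies between $0$ and $\arg\lambda$. Hence $z=u'(v_1)/(ku(v_1))$ satisfies $\re z\ge-C/|k|$, and $|1+z|\ge(1+|z|)/2$ for large $|k|$.

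With $x=v-v_1$, variation of constants and Gronwall's lemma give
\[
\frac{u(v)}{u(v_1)}=\cosh kx+z\sinh kx+O\Big(\frac{1+|z|}{|k|}\,e^{x\re k}\Big),
\]
and the corresponding formula for $u'/k$. On $[V_R,V_F]$, both $u$ and $u'/k$ are thus equal to $\frac12u(v_1)(1+z)e^{kx}(1+O(1/|k|))$. It follows that $\varphi'/\varphi=k+O(1)$ there, and that $|\varphi_R/\varphi_F|\le Ce^{-c|k|}$. It remains to insert these estimates and $a\varphi''=\lambda\varphi+(v-V_0)\varphi'$ in \eqref{chi}.
\end{proof}

\begin{theorem}\label{th:steady}
Assume \eqref{H}, with either refractory law.
\begin{enumerate}
\item[(i)] If $d_\alpha=0$ for all $\alpha$, every active steady state has infinitely many unstable eigenvalues.
\item[(ii)] Fix all the parameters except the $d_\alpha$. For every $\nu>0$ and $n\ge1$ there is $d_*>0$ such that, if $0\le d_\alpha\le d_*$, every steady state with $\sum_\alpha N_\alpha^\infty\ge\nu$ has at least $n$ unstable eigenvalues.
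\end{enumerate}
In both cases the steady state is nonlinearly unstable: there is a non-stationary solution, defined for all $t\in\R$, that converges to it as $t\to-\infty$. The densities converge in $X_1$, and the rates converge together with all their derivatives.
\end{theorem}

\begin{proof}
Statement (i) follows from (ii). Let $d=\max_\alpha d_\alpha\le1$. Since $N^\infty_\alpha\le1/\tau_\alpha$ and $\sum N_\alpha^\infty\ge\nu$, the pairs $(a_\alpha,V_0^\alpha)$ lie in a compact subset of $(0,\infty)\times\R$. By \eqref{steady}, each $N_\alpha^\infty$ is then bounded away from zero. The constants in the first two steps are thus independent of $d$ and of the steady state.

\emph{Step 1: the connectivity cancels.} Consider the stochastic matrix $P_{\alpha i}=d_i^\alpha N_i^\infty/\sum_jd_j^\alpha N_j^\infty$, whose entries are bounded away from zero. By Lemma \ref{lem:asym},
\begin{equation}\label{Lam}
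\Lambda_{\alpha i}(\lambda)=e^{-\lambda D_i^\alpha}\Big(P_{\alpha i}+\frac{q_{\alpha i}}{\sqrt\lambda}+O(|\lambda|^{-1}+d)\Big),\qquad
q_{\alpha i}=\frac{b_i^\alpha N_i^\infty+P_{\alpha i}(V_F-V_0^\alpha)}{\sqrt{a_\alpha}} .
\end{equation}
The definition of $V_0^\alpha$ gives
\begin{equation}\label{gamma}
\gamma_\alpha:=\sum_iq_{\alpha i}=\frac{V_F-\mu_\alpha}{\sqrt{a_\alpha}}>0 .
\end{equation}

\emph{Step 2: resonant frequencies.} The three loops have delays $T_1=D_E^E$, $T_2=D_I^I$ and $T_3=D_E^I+D_I^E$. By Dirichlet's theorem on simultaneous approximation, there are infinitely many integers $k\ge1$ for which $kT_2/T_1$ and $kT_3/T_1$ are both within $k^{-1/2}$ of an integer. For the frequencies $\omega=2\pi k/T_1$ we then have $e^{\ii\omega T_j}=e^{\ii\theta_j}$, with $\theta_j$ real and $\theta_j=O(\omega^{-1/2})$.

Let $\lambda=\ii\omega+z$ with $\re z>0$ and $z=O(\omega^{-1/2})$. Write $e_j=T_jz+\ii\theta_j$, $\xi=(\ii\omega)^{-1/2}$, $x=P_{EI}$ and $y=P_{IE}$. Up to errors $O(\omega^{-1}+d)$, \eqref{Lam} gives
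\begin{gather*}
1-\Lambda_{EE}=x+(1-x)e_1-q_{EE}\,\xi,\qquad 1-\Lambda_{II}=y+(1-y)e_2-q_{II}\,\xi,\\
\Lambda_{EI}\Lambda_{IE}=xy-xy\,e_3+(y\,q_{EI}+x\,q_{IE})\,\xi .
\end{gather*}
Setting $(\beta_1,\beta_2,\beta_3)=(y(1-x),x(1-y),xy)$ and $\Gamma=y\gamma_E+x\gamma_I$, we obtain
\begin{equation}\label{det}
\det(\mathrm{Id}-\Lambda)=\sum_j\beta_j(T_jz+\ii\theta_j)-\Gamma\,(\ii\omega)^{-1/2}+O(\omega^{-1}+d).
\end{equation}
For one population, \eqref{det} holds with $\beta=(1,0,0)$ and $\Gamma=\gamma_E$.

The affine part of \eqref{det} vanishes at a point $z_0=O(\omega^{-1/2})$. The $\theta_j$ only affect its imaginary part, and
\[
\re z_0=\frac{\Gamma}{\sqrt{2\omega}\,\sum_j\beta_jT_j}>0 .
\]
On the circle $|z-z_0|=\frac12\re z_0$, which lies in the right half-plane, the affine part has modulus $\Gamma/(2\sqrt{2\omega})$. By Rouch\'e's theorem, the circle encloses an unstable eigenvalue whenever $\omega\ge\omega_0$ and $d\le c\,\omega^{-1/2}$. Different large frequencies give different eigenvalues. Choosing $n$ of them proves (ii).

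\emph{Step 3: nonlinear instability.} Fix the steady state. For each $s>0$, Lemma \ref{lem:asym} shows that the row sums of $|\Lambda_{\alpha i}(\lambda)|$ are at most $e^{-s\underline D}(1+o(1))$ as $|\lambda|\to\infty$ with $\re\lambda\ge s$. So the supremum $s^*$ of the real parts of the unstable eigenvalues is finite. Choose an eigenvalue $\lambda_0$ with $s_1:=2\re\lambda_0>s^*$.

On the half-plane $\re\lambda\ge s_1$, both $(\mathrm{Id}-\Lambda)^{-1}$ and $(1-\hat r\varphi_R/\varphi_F)^{-1}$ are bounded. Moreover $|\int f\varphi'|\le C|\varphi_F|\,\|f\|_{X_0}$, by \eqref{res} and \eqref{test}. In view of \eqref{reduced} and \eqref{res}, system \eqref{lin} is uniquely solvable there, and its solution $U=(\rho_\alpha,n_\alpha)_\alpha$ satisfies
\begin{equation}\label{unif}
\|U\|:=\sum_\alpha\big(\|\rho_\alpha\|_{X_1}+|n_\alpha|\big)\le C\sum_\alpha\|f_\alpha\|_{X_0}\qquad\text{uniformly for }\re\lambda\ge s_1 .
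\end{equation}

Let tildes denote deviations from the steady state. System \eqref{model} is exactly its linearization with the quadratic source $f=\tilde a\,\partial_v\tilde\rho-\tilde B\tilde\rho$. We look for a solution
\[
(\tilde\rho_\alpha,\tilde N_\alpha)_\alpha=\sum_{j,l\ge0,\ j+l\ge1}U_{jl}\,e^{(j\lambda_0+l\bar\lambda_0)t},
\]
where $U_{10}$ is an eigenvector, taken real if $\lambda_0$ is real, and $U_{01}=\overline{U_{10}}$. For $j+l\ge2$, the coefficient $U_{jl}$ is determined by \eqref{lin} at $\lambda=j\lambda_0+l\bar\lambda_0$, with a source that is bilinear in the previous coefficients. The delays only contribute factors of modulus at most one. By \eqref{unif}, the numbers $u_k=\sum_{j+l=k}\|U_{jl}\|$ satisfy $u_k\le C\sum_{m=1}^{k-1}u_mu_{k-m}$. Comparison with the Catalan numbers gives $u_k\le C_1^k$.

The series and its time derivatives therefore converge on some half-line $t\le t_0$. The sum is real and is not constant. Decreasing $t_0$, we may assume that $N$, $M$ and $a$ are positive there. We define $\tilde R=\int_{-\infty}^t(\tilde N-\tilde M)$, so that the total mass is one.

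It remains to check the sign of $\rho$. Let $\mathcal P_{s,t}$ be the transition operators of \eqref{sde} killed at $V_F$, which are positive contractions in $L^1$. Duhamel's formula reads
\[
\rho(t)=\mathcal P_{s,t}\rho(s)+\int_s^tM(r)\,\mathcal P_{r,t}\delta_{V_R}\,dr .
\]
The negative part of $\rho(s)$ tends to zero in $L^1$ as $s\to-\infty$, so $\rho(t)\ge0$. The same formula shows that $N$ solves the renewal equation for the spike rate of the typical neuron. We have thus obtained a solution in the sense of Definition \ref{def}, and Lemma \ref{lem:passage} extends it beyond $t_0$.
\end{proof}

\begin{remark}
The condition $\mu_\alpha<V_F$ is the right one for this mechanism. If $d_\alpha=0$ and $\mu_\alpha>V_F$ for all $\alpha$, then $\gamma_\alpha<0$. The row sums of $|\Lambda_{\alpha i}|$ are at most $1+\gamma_\alpha\re\lambda^{-1/2}+O(|\lambda|^{-1})$, which is less than $1$ for large $|\lambda|$. So there is no unstable eigenvalue of large modulus. The inhibitory networks simulated in \cite[Section 2]{BH} have such a suprathreshold drive.
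\end{remark}

\subsection{Long time behavior}

In this subsection $d_\alpha=0$ and the delays are \emph{commensurable}, in the sense that
\begin{equation}\label{comm}
D_E^E,\quad D_I^I,\quad D_E^I+D_I^E\ \in\ p\,\Z\qquad\text{for some }p>0 .
\end{equation}
For one population this is no restriction. With $s_E=0$ and $s_I=D_E^I$, we have $D_i^\alpha\in s_\alpha-s_i+p\Z$ for all $i,\alpha$.

Given a bounded open interval $J$, the \emph{$J$-windows} of population $\alpha$ are the intervals $J+s_\alpha+kp$, $k\in\Z$. The \emph{mass} of such a window is the integral of $N_\alpha$ over it. By \eqref{comm}, all the spikes received during a $J$-window were emitted during $J$-windows. For $t\ge0$ we set
\[
Q_J(t)=\text{total mass of the $J$-windows, of all populations, that start in }[t-\overline D,t).
\]
For instance, if all the delays equal $p$, then $Q_J(t)$ is the integral of $N_E+N_I$ over one translate $J+kp$.

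\begin{definition}
A phase $x\in\R$ is \emph{silent} if $Q_J(t)\to0$ as $t\to\infty$ for some open interval $J\ni x$. It is a \emph{volley} if there is $m>0$ such that
\[
\liminf_{t\to\infty}Q_{(x-\delta,x+\delta)}(t)\ge m\qquad\text{for every }\delta>0 .
\]
\end{definition}

The silent phases form an open, $p$-periodic set $G$. At a volley, a fixed number of spikes per neuron is fired in ever shorter times. The firing rates then develop Dirac masses as $t\to\infty$, and in particular they are unbounded.

\begin{theorem}\label{th:long}
Assume \eqref{H}, \eqref{comm} and $d_\alpha=0$ for all $\alpha$, with either refractory law. There is an open and dense set $\mathcal U\subset\mathcal X$ of data whose solutions have a silent phase. Every solution with a silent phase satisfies exactly one of the following.
\begin{itemize}
\item \emph{Extinction.} All the phases are silent, $\int_t^\infty N_\alpha\le C\exp(-c\,2^{t/\underline D})$ for some $c,C>0$, and $\rho_\alpha(t)$ converges weakly to $\delta_{\mu_\alpha}$.
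\item \emph{Synchronization.} $G\neq\R$, and the right endpoint of every connected component of $G$ is a volley.
\end{itemize}
Moreover, for a dense $G_\delta$ set of data, $G$ is dense in $\R$ and every phase outside $G$ is a volley or a limit of volleys.
\end{theorem}

The proof uses two lemmas. Their constants depend on the parameters but not on the solution. The first one says that, when the input is small, the leak soon moves all the neurons away from the threshold.

\begin{lemma}\label{lem:pause}
Let $0\le t_0<t_1\le t_0+2p$ and $0<\eta\le\min(1,t_1-t_0)$. If $N_i[t_0-D_i^\alpha,t_1-D_i^\alpha]\le m$ for all $i$, then
\[
N_\alpha[t_0+\eta,t_1]\le Ce^{-c\eta^2/m}.
\]
\end{lemma}

\begin{proof}
Let $Z(t)=\int_{t_0}^te^{r-t_0}(B\,dr+\sqrt{2a}\,dW)$. Suppose that the neuron is active at time $s\ge t_0$, at potential $v$, and that its next spike is at time $t$. Then \eqref{sde} gives
\[
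Z(t)-Z(s)=(e^{t-t_0}-e^{s-t_0})(V_F-\mu)+e^{s-t_0}(V_F-v)\ge(t-s)(V_F-\mu)+V_F-v .
\]
For a spike in $[t_0+\eta,t_1]$ we can take either $s=t_0$ or $v=V_R$. Such a spike therefore requires $2\max_{[t_0,t_1]}|Z|\ge\eta\min(V_F-\mu,V_F-V_R)$.

The drift of $Z$ and the variance of its martingale part are both at most $Cm$. If $m\le c\eta$ with $c$ small, the last event has probability at most $Ce^{-c\eta^2/m}$. For larger $m$ this bound is trivial after increasing $C$. The event depends only on $W$, so \eqref{count} concludes the proof.
\end{proof}

The second lemma says that a pause is never forgotten.

\begin{lemma}\label{lem:silent}
There is $g_0\in(0,\min(1,p)]$ with the following property. Let $J=(x,y)$, $0<g\le g_0$ and $g<y-x\le2p$. If $Q_J(T)\le g^{5/2}$ for some $T\ge0$, then
\[
Q_{(x+g,y)}(t)\le C\exp\big(-c\,2^{(t-T)/\underline D}\big)\qquad\text{for all large }t.
\]
In particular, $(x+g,y)\subset G$.
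\end{lemma}

\begin{proof}
A $J$-window is of generation $j\ge1$ if it starts in $[T+(j-1)\underline D,T+j\underline D)$, and of generation $0$ if it starts in $[T-\overline D,T)$. Let $n=\lceil\overline D/\underline D\rceil$. A window of generation $j\ge1$ receives its input from windows of generations between $\max(j-n,0)$ and $j-1$.

Let $J_j=(x+g(1-2^{-j}),y)$. We claim that, in every window of generation $j$, the part corresponding to $J_j$ has mass at most $g^{5/2}8^{-j}$. For $j=0$ this is the hypothesis. If the claim holds up to $j-1$, we apply Lemma \ref{lem:pause} to the part $J_{j-1}$, with $m=g^{5/2}8^{n-j}$ and $\eta=g2^{-j}$. The part $J_j$ then has mass at most
\[
C\exp\big(-c\,8^{-n}\,2^jg^{-1/2}\big)\le C'g^3\,2^{-6j}\le g^{5/2}8^{-j},
\]
provided that $g_0$ is small. This proves the claim, and the first of these bounds gives the stated decay.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:long}]
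Let $\mathcal U$ be the set of data for which there are $g\le g_0$ and an interval $J$ of length $2g$ such that
\begin{equation}\label{U}
\text{no $J$-window contains the time $0$,}\qquad\text{and}\qquad Q_J(0)<g^{5/2}.
\end{equation}
Under the first condition, $Q_J(0)$ is a continuous linear functional of the histories, so $\mathcal U$ is open. By Lemma \ref{lem:silent}, every datum in $\mathcal U$ has a silent phase in $J$.

To prove density, take any datum and any $x$ with $x+s_\alpha\notin p\Z$ for all $\alpha$. Set the histories to zero on the windows of $J=(x-g,x+g)$. For the absolute law, add to $\rho_\alpha^0$ the mass that this removes from $R_\alpha^0$. For small $g$ the new datum satisfies \eqref{U}, and it converges to the original one as $g\to0$.

Suppose now that $G=\R$. By compactness, $Q_J(t)\to0$ for $J=(0,2p)$. We apply Lemma \ref{lem:silent} with $g=g_0$ and $T$ large. The windows of $(g_0,2p)$ cover almost every time, so we obtain the decay of $N_\alpha$. The typical neuron then fires finitely many times, and $|B_\alpha|+a_\alpha$ is integrable on $(0,\infty)$. By \eqref{sde}, its potential converges to $\mu_\alpha$.

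Suppose instead that $\emptyset\ne G\ne\R$, and let $x_*$ be the right endpoint of a component of $G$. Choose $g\le g_0$ so small that $x_1=x_*-3g/2$ belongs to this component. For $0<\delta<g/2$, let $J=(x_1,x_*+\delta)$. The point $x_*$ lies in $(x_1+g,x_*+\delta)$ and is not silent. Hence Lemma \ref{lem:silent} forces
\[
Q_J(t)>g^{5/2}\qquad\text{for all }t\ge0 .
\]
On the other hand, $[x_1,x_*-\delta]$ is a compact subset of $G$, so $Q_{(x_1,x_*-\delta)}(t)\to0$. Subtracting,
\[
\liminf_{t\to\infty}Q_{(x_*-\delta,x_*+\delta)}(t)\ge g^{5/2}.
\]
Since $g$ does not depend on $\delta$, the phase $x_*$ is a volley.

Finally, the data that satisfy \eqref{U} with $J$ inside a prescribed open interval also form an open and dense set. Intersecting over the intervals with rational endpoints, Baire's theorem gives a dense $G_\delta$ set on which $G$ is dense. For such data, let $x\notin G$ and $\delta>0$. Some component of $G$ meets $(x-\delta,x)$, and its right endpoint is a volley in $(x-\delta,x]$.
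\end{proof}

\begin{remark}
Under the assumptions of Theorem \ref{th:long}, the data whose firing rates remain bounded without dying out form a nowhere dense set. No active steady state, and no active periodic solution with locally integrable rates, attracts an open subset of $\mathcal X$ in the sense of $L^1_{\rm loc}$ convergence of the rates.

Condition \eqref{U} is explicit, does not involve $\rho_\alpha^0$, and allows smooth positive histories. For example, let all the delays equal $D$. It suffices that $N_E^0+N_I^0$ be of class $C^2$ and vanish at a \emph{single} instant of $(-D,0)$, because then $Q_J(0)=O(g^3)$ around that instant.
\end{remark}

\section{Blow-up in infinite time}\label{sec:blow}

Theorem \ref{th:long} does not say which alternative takes place. Extinction occurs for all small histories: the proof of Lemma \ref{lem:pause} bounds the number of spikes in $[0,2p]$ by $Ce^{-c\eta^2/m}+C\int_{V_F-\eta}^{V_F}\rho^0_\alpha$, so that, for fixed $\rho_\alpha^0$, the activity on a bounded time interval tends to zero with the history and Lemma \ref{lem:silent} applies. We now show that synchronization also occurs, and that it can involve most of the network. Neither $d_\alpha=0$ nor \eqref{comm} is needed.

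Fix $D>0$, numbers $\hat d_i^\alpha>0$, and the parameters $b_i^\alpha$, $\tau_\alpha$ and $\mu_\alpha<V_F$. For the absolute law we assume $\tau_\alpha<D$. Given a large number $\kappa$, we set
\[
(\ell,q)=\Big(\tfrac15\min_\alpha\min(\tau_\alpha,D-\tau_\alpha),\ 0\Big)\quad\text{(absolute law)},\qquad
(\ell,q)=\big(\kappa^{-2},\ e^{-D/\tau_E}\big)\quad\text{(exponential law)}.
\]

\begin{theorem}\label{th:blow}
For every $\varepsilon>0$ there is $\kappa_0$ such that the following holds. Assume that $\kappa\ge\kappa_0$ and
\[
d_i^\alpha=\kappa\,\hat d_i^\alpha,\qquad 0\le d_\alpha\le(\log\kappa)^{-2},\qquad D=D_E^E\le D_i^\alpha\le D+\ell .
\]
Then, for every datum in a nonempty open subset of $\mathcal X$, there is $x_*\in[0,\ell]$ such that
\[
\liminf_{k\to\infty}\int_{kD+x_*-\delta}^{kD+x_*+\delta}N_E(t)\,dt\ \ge\ 1-q-\varepsilon\qquad\text{for every }\delta>0 .
\]
\end{theorem}

\begin{proof}
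Let $\theta=(1-q)/2$. We may assume $\varepsilon<\theta$. The constants below do not depend on $\kappa$ or $k$, and $o(\cdot)$ refers to $\kappa\to\infty$. We shall propagate the property
\begin{equation}\tag{$\mathrm P_k$}
N_E[kD,kD+\ell]>\theta,\qquad N_\alpha[kD+(j+1)\ell,(k+1)D]<\kappa^{-3j/8}\quad\text{for all $\alpha$ and }j=1,\dots,4 .
\end{equation}
We consider the data that satisfy $(\mathrm P_{-1})$ together with
\[
\|N_\alpha^0\|_{L^1}<1,\qquad R_\alpha^0<\kappa^{-3/2},\qquad\int_{-\infty}^{V_R-1}\rho_\alpha^0<\kappa^{-1/2}.
\]
They form an open set. To see that it is not empty, take an excitatory history of mass $3/4$ supported in $[-D,-D+\ell]$, no inhibitory history, $R_\alpha^0=0$, and densities supported near $V_R$.

\emph{Step 1: few neurons survive a large input.} Let $\Omega_0$ be the event that the neuron does not start below $V_R-1$. Let $Y^*=V_F-V$ when the neuron is active, and $Y^*=0$ otherwise. This process is continuous at spikes and jumps by $V_F-V_R$ at releases. The noise has mean zero, so \eqref{sde} and \eqref{count} give
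\[
\EE[Y^*(t);\Omega_0]\le V_F-V_R+1+\int_0^te^{r-t}\big(V_F-\mu+|B|+(V_F-V_R)M\big)\,dr\le C .
\]
Note that $C$ does not depend on the diffusion. In \eqref{Y} we have $S\le C$ on $[s,s+D]$. By the reflection principle, $\PP(\mathcal T>t)\le(y+C)\,\sigma_s(t)^{-1/2}$ there. Averaging over $y$, we get
\begin{equation}\label{survive}
\PP(\text{active throughout }[s,t])\le C\sigma_s(t)^{-1/2}+\kappa^{-1/2},\qquad0\le s\le t\le s+D .
\end{equation}

\emph{Step 2: amplification.} Assume $(\mathrm P_{k-1})$ for some $k\ge0$. Then $R_E(kD)\le q+o(1)$. For $k=0$ this is a hypothesis. For $k\ge1$, the case $j=4$ of $(\mathrm P_{k-1})$ bounds $R_E(kD)$ by $\kappa^{-3/2}$ for the absolute law, and by $e^{-(D-5\ell)/\tau_E}+\kappa^{-3/2}$ for the exponential law. An excitatory input of mass $\kappa^{-1/2}$ advances the clock by at least $c\kappa^{1/2}$. By \eqref{survive}, for $0<x\le\ell$ and $\kappa$ large,
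\begin{equation}\label{amplify}
N_E[(k-1)D,(k-1)D+x]\ge\kappa^{-1/2}\quad\Longrightarrow\quad N_E[kD,kD+x]\ge1-q-\varepsilon/2>\theta .
\end{equation}
Taking $x=\ell$ gives the first part of $(\mathrm P_k)$.

\emph{Step 3: the rest of the period is quiet.} We still assume $(\mathrm P_{k-1})$. Let $I_j=[kD+(j+1)\ell,(k+1)D]$. For $j\ge2$, the input received during $I_j$ was emitted in $I_{j-1}-D$. The clock $\sigma_{kD}$ therefore advances on $I_2$, $I_3$ and $I_4$ by at most
\[
\Delta_2=C\kappa^{5/8},\qquad\Delta_3=C\kappa^{1/4},\qquad\Delta_4=C(\log\kappa)^{-2},
\]
respectively. We sort the spikes in $I_j$ according to the start of the active period that they end.

\emph{(a) Periods in progress at time $kD$.} The previous excitatory burst reaches both populations during $[kD,kD+2\ell]$, so $\sigma_{kD}(kD+2\ell)\ge c\kappa$. Let $t_0$ be a time at which the clock has half of this value. By \eqref{survive}, the period lasts until $t_0$ with probability at most $C\kappa^{-1/2}$. This is $o(\kappa^{-3/8})$, which settles $j=1$. For $j\ge2$ we apply \eqref{late} from time $t_0$, with $\sigma\ge c\kappa$ and $K\le C/\kappa$. The contribution is at most $C\kappa^{-3/2}\Delta_j$, which is $o(\kappa^{-3j/8})$ for $j=2,3,4$.

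\emph{(b) Periods that start in $(kD,kD+5\ell]$.} Their mean number is at most $\kappa^{-3/2}$. For the exponential law this follows from $M\le1/\tau$. For the absolute law it follows from $[kD,kD+5\ell]-\tau\subset I_4-D$. This settles $j\le3$. For $j=4$, let $\sigma$ be the clock accumulated between the release and the time $kD+5\ell$. If $\sigma\ge\Delta_4^{1/2}$, the period ends in $I_4$ with probability at most $C\Delta_4^{1/2}$, by \eqref{late}. Otherwise this probability is at most $\exp(-c\Delta_4^{-1/2})$, by \eqref{early}. The contribution is thus $o(\kappa^{-3/2})$.

\emph{(c) Periods that start in $I_4$.} Their mean number is bounded. By \eqref{early}, each of them ends in $I_4$ with probability at most $e^{-c/\Delta_4}=o(\kappa^{-3/2})$.

Adding the three contributions proves $(\mathrm P_k)$ for large $\kappa$. By induction, $(\mathrm P_k)$ and \eqref{amplify} hold for all $k\ge0$.

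\emph{Step 4: concentration.} Define
\[
x_*=\inf\big\{x\in(0,\ell]:\ N_E[kD,kD+x]\ge\kappa^{-1/2}\text{ for some }k\ge0\big\}.
\]
The set in braces is an interval that contains $\ell$, and hence it contains $x=\min(x_*+\delta,\ell)$. Iterating \eqref{amplify} gives $N_E[kD,kD+x]\ge1-q-\varepsilon/2$ for all large $k$. If $x_*>\delta$, we also have $N_E[kD,kD+x_*-\delta]<\kappa^{-1/2}\le\varepsilon/2$ for all $k$. The theorem follows.
\end{proof}

\begin{remark}
The inhibition may be arbitrarily stronger than the excitation in Theorem \ref{th:blow}, with $\kappa_0$ depending on both. One may even take $b_E^E=0$. The volley is transmitted by the variance of the synaptic current, whereas the blow-up in \cite{CS} is driven by its mean.
\end{remark}

\section{Conclusions and open problems}\label{sec:concl}

We have studied the complete NNLIF model with positive delays, activity-dependent diffusion and subthreshold drive. Without external noise, the stability problem raised in \cite{CS} has the same answer for all connectivities and all delays: every active steady state is unstable (Theorem \ref{th:steady}). If the delays are also commensurable, a generic solution that does not die out develops volleys (Theorem \ref{th:long}). For strong recurrent noise and suitable nearly equal delays, macroscopic volleys form from an open set of data, also under weak external noise (Theorem \ref{th:blow}). Within this model, a stable asynchronous activity therefore needs external noise, or an external drive that reaches the threshold in some population.

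These results concern the mean-field equation with sharp delays. They do not contradict the irregular activity seen in simulations of finite networks \cite{Ge,Kr}. We expect distributed delays or synaptic filtering to damp the high frequencies used in Theorem \ref{th:steady}.

Several questions remain open. We have not proved the alternative of Theorem \ref{th:long} for incommensurable delays, nor its genericity in a topology stronger than that of $L^1$. The mass of a volley in that theorem depends on the solution and may be small. We do not know whether, generically, finitely many volleys carry all the surviving activity. Finally, it would be useful to determine the least external noise that can stabilize an active steady state.

\end{document}
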